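\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Global Stability of Asymmetric Queues\\ with Delayed Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Customers who choose among queues using old information can make the queues oscillate. Linearization finds the delay at which small disturbances begin to grow, but it cannot tell whether the system recovers from a large one. We study global stability in the multinomial logit fluid model with any number $N\ge2$ of infinite-server queues, each with its own arrival rate, service rate, choice parameters and constant delay. Each queue has an explicit critical delay, and we prove that the equilibrium is globally asymptotically stable if no queue's delay exceeds one fifth of its critical delay. For identical queues this is optimal up to the factor five, whatever $N$ is. We also find a necessary and sufficient condition for global stability at all delays. Finally, for $N\ge4$, every symmetric system with a finite critical delay has arbitrarily small asymmetric perturbations with periodic solutions \emph{below} their first Hopf bifurcation. Thus local stability does not imply global stability once the symmetry is broken.
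\end{abstract}

\section{Introduction}

Hospitals, amusement parks and data centers publish congestion information so that arrivals will spread over the available queues. That information is often out of date when it is used. Arrivals then crowd into a queue that is no longer short, and the imbalance may never die out \cite{Mitz,Lip}. A manager needs to know how old the information may be if the system is to return to equilibrium after any disturbance.

Pender, Rand and Wesson \cite{PRW17,PRW20} modeled this situation by delay differential equations with multinomial logit (MNL) choice. For $N$ identical queues, the equilibrium loses local stability at an explicit critical delay, and for two identical queues the Hopf bifurcation there is supercritical \cite{N19,N20}. Other choice functions and action delays are treated in \cite{DP,AP}. Doldo, Pender and Rand \cite{DPR} asked what happens when the queues differ. For two nearly identical queues they expanded the equilibrium and the critical delay to first order in the asymmetry and approximated the emerging limit cycle. They proposed the case of $N$ different queues as a next step.

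These stability results are local. Global results are available for two queues with a common service rate and delay, because that system reduces to a scalar equation. Criteria in the tradition of Wright \cite{Wright}, such as \cite{Liz}, then apply and give better constants than ours. The reduction fails for unequal service rates. It also fails for three or more queues, even identical ones \cite[Remark 2]{AP}. A Lipschitz estimate for the choice model is a poor substitute. With total arrival rate $\lambda$ and sensitivity $\theta$, the feedback gain at the symmetric equilibrium is $\lambda\theta/N$, whereas it approaches $\lambda\theta/2$ when customers herd into two queues. Such an estimate loses a factor of order $N$.

We show that herding costs only a universal factor. To our knowledge, this is the first global stability theorem for the model whose delay bound is comparable to the critical delay uniformly in $N$. It needs no symmetry. The general plan, which is to prove a dissipation inequality for each component and add the inequalities, comes from passivity theory \cite{Willems,WA}. Delay conditions that each component can check separately are familiar from congestion control \cite{Mas}. The new ingredients are the inequalities themselves.

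\subsection{Main Contributions of Paper}

\begin{itemize}
\item For every $N$ and all parameter values, we prove global stability when each queue's delay is at most one fifth of its own critical delay (Theorem~\ref{thm:main}). In the other direction, delays bounded by twice the second smallest critical delay can cause instability, if that number is finite (Theorem~\ref{thm:converse}).
\item We determine exactly which systems are globally stable for all constant delays (Theorem~\ref{thm:all}). They are the systems that are locally stable for all delays, and one explicit inequality describes them.
\item For $N\ge4$ and a finite symmetric critical delay, we show that an arbitrarily small asymmetry can make the first Hopf bifurcation subcritical (Theorem~\ref{thm:sub}). So the Hopf point of an asymmetric system need not be its global stability threshold.
\end{itemize}

\subsection{Organization of Paper}

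Section~\ref{sec:model} presents the model and its linearization. Section~\ref{sec:main} proves the global delay bound and its converse. Section~\ref{sec:all} treats stability for all delays, and Section~\ref{sec:sub} constructs oscillations below the Hopf point. Section~\ref{sec:end} lists what is left open.

\section{Asymmetric Queueing Model}\label{sec:model}

Let $N\ge2$, $\lambda_i,\mu_i,\theta_i>0$, $\alpha_i\in\mathbb R$ and $\Delta_i\ge0$. The queue lengths satisfy
\begin{equation}\label{eq:model}
\dot q_i(t)=\lambda_i\,\frac{\exp(\alpha_i-\theta_iq_i(t-\Delta_i))}{\sum_{j=1}^N\exp(\alpha_j-\theta_jq_j(t-\Delta_j))}-\mu_iq_i(t),\qquad i=1,\dots,N,
\end{equation}
with continuous nonnegative initial functions. The parameters are the arrival rate $\lambda_i$, the service rate $\mu_i$, the sensitivity $\theta_i$, the preference $\alpha_i$, and the age $\Delta_i$ of the information about queue $i$. The model of \cite{DPR} has $N=2$ and $\Delta_1=\Delta_2$. Solutions exist for all $t\ge0$, are positive for $t>0$, and are bounded with bounded derivative. We call an equilibrium \emph{globally stable} if it is Lyapunov stable and attracts every solution.

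There is exactly one equilibrium $q^*$. Indeed, for $C>0$ the equation $\mu_iq_i/\lambda_i=Ce^{\alpha_i-\theta_iq_i}$ has a unique solution $q_i(C)$, which increases continuously from $0$ to $\infty$. Exactly one $C$ gives $\sum_i\mu_iq_i(C)/\lambda_i=1$. Define
\[
p_i=\frac{\mu_iq_i^*}{\lambda_i},\qquad k_i=\theta_iq_i^*,\qquad a_i=\mu_ik_i .
\]
Then $p_i$ is the equilibrium probability of choosing queue $i$, and we call $k_i$ its \emph{gain}. In the variables $y_i=q_i/q_i^*$ the model becomes
\begin{equation}\label{eq:y}
\dot y_i=\mu_i(u_i-y_i),\qquad u_i(t)=\frac{e^{-k_i(y_i(t-\Delta_i)-1)}}{Z(t)},\qquad \sum_ip_iu_i=1,
\end{equation}
where the last identity defines $Z(t)>0$.

The characteristic matrix of the linearization at $y=(1,\dots,1)$ has entries $(z+\mu_i+a_ie^{-z\Delta_i})\delta_{ij}-\mu_ip_jk_je^{-z\Delta_j}$. Its determinant is $\chi(z)\prod_i(z+\mu_i)$, where
\begin{equation}\label{eq:chi}
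\chi(z)=\sum_ip_i\prod_{j\ne i}F_j(z),\qquad F_j(z)=1+\frac{a_je^{-z\Delta_j}}{z+\mu_j}.
\end{equation}
The equilibrium is locally exponentially stable if $\chi$ has no zero with $\re z\ge0$, and unstable if it has a zero with $\re z>0$ \cite{HVL}.

We define the \emph{critical delay of queue $i$} by $\Delta_i^*=\infty$ if $k_i\le1$, and
\begin{equation}\label{eq:crit}
\Delta_i^*=\frac{\arccos(-1/k_i)}{\omega_i},\qquad \omega_i=\mu_i\sqrt{k_i^2-1},\qquad\text{if }k_i>1.
\end{equation}
The following facts are classical \cite{Hayes}. For $\Delta_i<\Delta_i^*$, all zeros of $F_i$ have negative real part. For $\Delta_i=\Delta_i^*$, the only exceptions are the simple zeros $\pm\ii\omega_i$. For $\Delta_i>\Delta_i^*$, some zero has positive real part. In the symmetric model $k_i=\lambda\theta/(N\mu)$, and \eqref{eq:crit} is the critical delay $\Delta_{\rm cr}$ of \cite{N19}.

For $\kappa\in(0,\infty)^N$ we will also use
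\[
\Lambda(\kappa)=\max\Big\{\sum_ip_i\kappa_i\xi_i^2:\ \xi\in\mathbb R^N,\ \sum_ip_i\xi_i=0,\ \sum_ip_i\xi_i^2=1\Big\}.
\]
At a maximizer, $(\Lambda-\kappa_i)\xi_i$ does not depend on $i$. If this constant is nonzero, then $\sum_ip_i/(\Lambda-\kappa_i)=0$. If it is zero, then two of the $\kappa_i$ equal $\Lambda$. In both cases
\begin{equation}\label{eq:secular}
\sum_ip_i\prod_{j\ne i}\big(1-\kappa_j/\Lambda(\kappa)\big)=0 .
\end{equation}

\section{Global Stability of Asymmetric Model}\label{sec:main}

The queues in \eqref{eq:y} interact only through $Z$. We construct for each queue a functional whose derivative is at most $(1-Z)(u_i-1)$. These bounds cancel when they are averaged with the weights $p_i$, so the number of queues never enters an estimate. We write $x_+=\max(x,0)$.

\begin{theorem}\label{thm:main}
The equilibrium of \eqref{eq:model} is globally stable if
\begin{equation}\label{eq:cond}
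(1-1/k_i)_+\;a_i\Delta_i\,(2+3a_i\Delta_i)\le1\qquad\text{for every }i.
\end{equation}
In particular, it is globally stable if $\Delta_i\le\Delta_i^*/5$ for every $i$.
\end{theorem}

\begin{proof}
We first fix one queue and drop its index. Put $\beta=2(1-1/k)_+$ and $\gamma=2-\beta$. For $y\ge0$ and $u>0$ define
\[
\eta=y-1,\qquad \rho=e^{-k\eta/2},\qquad g=\rho-1,\qquad h=\gamma+\beta\rho,\qquad \ell=\frac h{1+y},
\]
\[
B=\frac{\ell^2(u-y)^2}{1+u},\qquad W(y)=\frac{(\eta-\beta g)^2}{1+y}-(2-\beta\gamma)g^2 .
\]

\emph{Step 1: an algebraic inequality.} For any $r>0$, completing the square in $r$ gives
\[
\Big(1-\frac{r^2}u\Big)(u-1)+\gamma(r-1)^2+\beta(r-\rho)^2=\frac{1+u}u\Big(r-\frac{hu}{1+u}\Big)^2+\Psi(u),
\]
where $\Psi(u)=u-1-h^2u/(1+u)+\gamma+\beta\rho^2$. Expanding in $u$ about $y$, with $h$ and $\rho$ fixed, we have exactly
\[
\Psi(u)=\Psi(y)+(1-\ell^2)(u-y)+B .
\]
Since $h=2+\beta g$ and $h-(1+y)=\beta g-\eta$, we also have
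\[
\Psi(y)=\frac{(\eta-\beta g)^2}{1+y}+(\beta-\beta^2)g^2=W(y)+\gamma g^2 .
\]
Dropping the completed square yields
\begin{equation}\label{eq:alg}
(1-\ell^2)(u-y)+\gamma\big[g^2-(r-1)^2\big]+B-\beta(r-\rho)^2\le\Big(1-\frac{r^2}u\Big)(u-1)-W(y).
\end{equation}

\emph{Step 2: $W(y)>0$ for $y\ne1$.} Since $x\coth x>1$ for $x\neq0$ and $\beta+2/k\ge2$,
\[
\beta-\frac\eta g=\beta+\frac\eta2+\frac\eta2\coth\frac{k\eta}4>2+\frac\eta2>0 .
\]
Hence $(\eta-\beta g)^2>(2+\eta/2)^2g^2\ge2(1+y)g^2$, and so $W(y)>\beta\gamma g^2\ge0$.

\emph{Step 3: the cost of the delay.} Suppose $k>1$, so that $\beta>0$. The weighted arithmetic-geometric mean inequality gives $h\ge2\rho^{1-1/k}$. Therefore
\begin{equation}\label{eq:ratio}
\frac\rho\ell\le\Big(1+\frac\eta2\Big)e^{-\eta/2}\le1,\qquad (1+y)\frac{\rho^2}{\ell^2}\le\frac{(2+\eta)^3e^{-\eta}}4\le\frac{27}{4e}<3 .
\end{equation}
Now evaluate $\rho$ and $B$ along a solution, and fix $t\ge\Delta$. For $0\le s\le\Delta$ put
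\[
d(s)=\rho(t-s)-\rho(t),\qquad T(s)=d(s)\,\rho\,(u-y).
\]
Here and in the next two displays, $\rho,u,y,\ell,B$ are taken at time $t-s$. Since $\dot\rho=-\frac a2\rho(u-y)$, we have $(d^2)'=aT$.

If $T>0$, then $d^2(u-y)\le T$. This is clear when $u<y$, and it follows from $0<d<\rho$ when $u>y$. Thus \eqref{eq:ratio} gives
\[
T^2=B\,\frac{\rho^2}{\ell^2}\,d^2\big[(1+y)+(u-y)\big]\le B\,(3d^2+T).
\]
With $w=1+3as$, it follows that $(1+w)T\le\frac14(1+w)^2B+3d^2+T$, and hence
\[
wT-3d^2\le\tfrac12(1+w^2)B .
\]
The last inequality also holds when $T\le0$. It says that $(d^2/w)'\le\frac a2(1+w^{-2})B$. Integrating over $[0,\Delta]$, we obtain
\begin{equation}\label{eq:wirt}
\big(\rho(t-\Delta)-\rho(t)\big)^2\le\int_0^\Delta m(s)B(t-s)\,ds,
\end{equation}
where $m(s)=\frac a2(1+3a\Delta)\big(1+(1+3as)^{-2}\big)$. We have $\int_0^\Delta m=a\Delta+\frac32a^2\Delta^2$, so \eqref{eq:cond} says precisely that $\beta\int_0^\Delta m\le1$.

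\emph{Step 4: the Lyapunov functional.} For $t\ge\Delta$ let
\[
V(t)=\frac1\mu\int_1^{y(t)}\big(1-\ell(x)^2\big)\,dx+\gamma\int_{t-\Delta}^tg(s)^2\,ds+\beta\int_0^\Delta m(s)\int_{t-s}^tB(s')\,ds'\,ds .
\]
The last term is absent when $k\le1$. The function $\ell$ is positive and strictly decreasing in $y$, with $\ell(1)=1$. So the first term vanishes at $y=1$ and increases strictly as $y$ moves away from $1$. The other terms are nonnegative.

Take $r=\rho(t-\Delta)$, so that $r^2/u=Z$ by \eqref{eq:y}. By \eqref{eq:wirt} and $\beta\int m\le1$, the derivative $\dot V$ is at most the left side of \eqref{eq:alg}. Restoring the indices and summing, we find for $t\ge\bar\Delta=\max_i\Delta_i$ that
\[
\frac d{dt}\sum_ip_iV_i\le(1-Z)\sum_ip_i(u_i-1)-\sum_ip_iW_i(y_i)=-\sum_ip_iW_i(y_i).
\]
Each function $W_i(y_i(t))$ is therefore integrable. It is also uniformly continuous, so it tends to zero. By Step 2 and boundedness, $y_i(t)\to1$. If the initial functions are uniformly close to $1$, then $y$ stays close to $1$ on $[0,\bar\Delta]$ and $\sum_ip_iV_i(\bar\Delta)$ is small. The first term of $V_i$ then keeps $y_i$ close to $1$ forever. This proves global stability.

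\emph{Step 5: comparison with the critical delay.} Let $k>1$, $\phi=\arccos(-1/k)\in(\pi/2,\pi)$ and $X=\phi\cot(\phi/2)>0$. Then $a\Delta^*=\phi/\sin\phi$ and $\beta=2(1+\cos\phi)$, so
\[
\beta a\Delta^*=2X,\qquad \beta(a\Delta^*)^2=\phi^2+X^2 .
\]
The bound $x\cot x\le1-x^2/3$ gives $\phi^2\le12-6X$, and in particular $X<1.6$. For $\Delta\le\Delta^*/5$ we conclude that
\[
\beta\Big(a\Delta+\frac32a^2\Delta^2\Big)\le\frac25X+\frac3{50}(12-6X+X^2)=0.72+0.04X+0.06X^2<1 .\qedhere
\]
\end{proof}

The next theorem shows how close these delays are to instability.

\begin{theorem}\label{thm:converse}
Let $i\ne j$ and $k_i,k_j>1$.
\begin{enumerate}
\item[(a)] If $(\mu_i,k_i,\Delta_i)=(\mu_j,k_j,\Delta_j)$ and $\Delta_i>\Delta_i^*$, then the equilibrium is unstable.
\item[(b)] There are delays $\Delta_1,\dots,\Delta_N\le2\max(\Delta_i^*,\Delta_j^*)$ for which the equilibrium is unstable.
\end{enumerate}
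\end{theorem}

\begin{proof}
In (a), $F_i=F_j$ divides every term of \eqref{eq:chi}, and it has a zero with positive real part.

For (b), put $\omega=\pi/(2\max(\Delta_i^*,\Delta_j^*))$. By \eqref{eq:crit}, $\omega<\min(\omega_i,\omega_j)$. For $z=\sigma+\ii\omega$ with $\sigma\ge0$, set
\[
\Delta_l(\sigma)=\frac{\pi-\arg(z+\mu_l)}\omega\in\Big(0,\frac\pi\omega\Big),\qquad \kappa_l(\sigma)=\frac{a_le^{-\sigma\Delta_l(\sigma)}}{|z+\mu_l|}.
\]
With these delays, $F_l(z)=1-\kappa_l(\sigma)$. Both $\kappa_i(0)$ and $\kappa_j(0)$ exceed $1$, so a test vector supported on $\{i,j\}$ shows that $\Lambda(\kappa(0))>1$. Also $\Lambda(\kappa(\sigma))\to0$ as $\sigma\to\infty$. Hence $\Lambda(\kappa(\sigma))=1$ for some $\sigma>0$, and then $\chi(z)=0$ by \eqref{eq:secular}.
\end{proof}

Let $\Delta_{\rm safe}$ be the supremum of all $\Delta$ such that the equilibrium is globally stable for every delay vector in $[0,\Delta]^N$. If $\Delta^*_{(1)}\le\Delta^*_{(2)}$ are the two smallest critical delays, the theorems give
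\[
\tfrac15\Delta^*_{(1)}\le\Delta_{\rm safe}\le2\Delta^*_{(2)}
\]
for every system. The symmetric model is globally stable for all delays if $\lambda\theta\le N\mu$. Otherwise it is globally stable for $\Delta\le\Delta_{\rm cr}/5$ and unstable for $\Delta>\Delta_{\rm cr}$. For example, take $\mu=\theta=1$ and $\lambda=5N$, which is the base case of \cite{DPR} when $N=2$. Then $\Delta_{\rm cr}\approx0.3617$, and \eqref{eq:cond} gives global stability for $\Delta\le0.078$, for every $N$.

\section{Global Stability for All Delays}\label{sec:all}

If every gain is at most $1$, Theorem~\ref{thm:main} puts no restriction on the delays. A system can also tolerate one queue of larger gain, provided that the other queues respond weakly enough. We now find the exact boundary.

\begin{theorem}\label{thm:all}
Order the queues so that $k_1\ge k_2\ge\dots\ge k_N$. The following are equivalent.
\begin{enumerate}
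\item[(i)] The equilibrium is globally stable for all $\Delta_1,\dots,\Delta_N\ge0$.
\item[(ii)] The equilibrium is Lyapunov stable for every common delay $\Delta_1=\dots=\Delta_N$.
\item[(iii)] $\Lambda(k)\le1$.
\item[(iv)] Either $k_1\le1$, or else $k_2<1<k_1$ and $\displaystyle\sum_{j\ge2}\frac{p_j}{1-k_j}\le\frac{p_1}{k_1-1}$.
\end{enumerate}
\end{theorem}

The main work is the second case of (iv), and it rests on a lemma about a single queue. Given a gain $k>0$, write
\[
\tilde u=1+(1-k)(u-1),\qquad I=\{u>0:\tilde u>0\},
\]
and define $\tilde y$ in the same way. The function $\Phi_0$ in the proof is invariant under a linear fractional involution. Comparison with such maps is a known tool for scalar problems \cite{Cull,Liz}.

\begin{lemma}\label{lem:phi}
For each $k>0$ there is a convex $C^1$ function $\Phi$ on $I$, zero at $1$ and positive elsewhere, with the following property. If $u,y\in I$ are not both equal to $1$ and $c=\log u+k(y-1)$, then
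\begin{align}
\Phi(u)-\Phi(y)&<\tfrac12(u-1)(1+\tilde u)(c-\log\tilde u),\label{eq:A}\\
\Phi(u)-\Phi(y)&<u-1\qquad\text{if }c>2.\label{eq:B}
\end{align}
\end{lemma}

\begin{proof}
\emph{Construction.} Put
\[
v=u-1,\quad A=\frac{u+\tilde u}2,\quad M=\frac{1+\tilde u}2,\quad \tau=\frac{|u-\tilde u|}{u+\tilde u}<1,\quad \Phi_0(u)=\frac{kv^2}{2A}=|v|\tau .
\]
The function $\Phi_0$ is convex, since it is a square divided by a positive affine function. For $k\ge1$ we take $\Phi=\Phi_0$ and set $r=0$, $w=1$.

For $k<1$, let $b=k/(2-k)\in(0,1)$ and $D=\max(A,1/A)-1$. Then $\tau=b|A-1|/A$. Also $\Phi_0$ is a constant multiple of $A+1/A-2$, so it is a strictly increasing function of $D$. Set
\[
r=\big(1-\max(1/D,\,b)\big)_+,\qquad w=1+\frac{rbD}{D+2},
\]
with $r=0$ at $D=0$. The weight $w$ is continuous and nondecreasing in $D$. So there is an increasing convex $C^1$ function $G$ with $G(0)=0$ and $G'(\Phi_0)=w$. We take $\Phi=G\circ\Phi_0$.

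For every $k$, with $r$ and $w$ evaluated at $u$, we now have
\begin{equation}\label{eq:w}
w=1+\frac{rA\tau}{1+A},\qquad \Phi(u)-\Phi(y)\le w\big(\Phi_0(u)-\Phi_0(y)\big).
\end{equation}
Both assertions are immediate if $u=1$, so assume that $v\ne0$.

\emph{Proof of \eqref{eq:A}.} Let $\varsigma$ be the sign of $v$, and put
\[
x=k(y-1),\qquad \xi=A(x+2\varsigma\tau),\qquad h=\varsigma\frac{A-1}A,\qquad \vartheta=1+\varsigma r>0 .
\]
Direct substitution shows that $4\tau+2h\xi=k|v|(y+\tilde y)>0$, that $2M=1+A-\varsigma A\tau$, and that
\[
\frac{\Phi_0(y)-\Phi_0(u)}{|v|}=\frac{\xi^2}{4\tau+2h\xi}-\varsigma\frac{1+A}{2A}\,\xi,\qquad c-\log\tilde u=\frac\xi A+2\varsigma(\artanh\tau-\tau).
\]
By \eqref{eq:w}, the right side of \eqref{eq:A} minus the left side is at least $|v|R$, where
\[
R=2M(\artanh\tau-\tau)+\frac{w\xi^2}{4\tau+2h\xi}-\frac{\vartheta\tau\xi}2 .
\]
We claim that
\begin{equation}\label{eq:claim}
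w-\vartheta h\tau\ge1-\tau,\qquad \vartheta^2\le2M .
\end{equation}
Note that $2M>1$. There are three cases.
\begin{itemize}
\item If $r=0$, then $w=\vartheta=1$ and we only need $h\le1$. This is clear if $v>0$. If $v<0$, it means $A\ge1/2$, which follows from $\tilde u\ge1$ when $k\ge1$ and from $D\le1$ when $k<1$.
\item If $r>0$ and $v<0$, then $h=D$ and $bD=\tau<1$. Hence $\vartheta=1/D<1$ and $\vartheta h=1$, which gives \eqref{eq:claim}.
\item If $r>0$ and $v>0$, then $h<A/(1+A)$, so $w-\vartheta h\tau\ge1-h\tau\ge1-\tau$. Moreover $D=A-1$, $r\le1-b$ and $D\ge1/(1-r)$. Thus
\[
2M=2+(1-b)D\ge2+\frac r{1-r}\ge2+r+r^2\ge\vartheta^2 .
\]
\end{itemize}

Let $\nu=\vartheta\tau/(\sqrt w+\sqrt{w-\vartheta h\tau})$, which solves $2\sqrt w\,\nu-h\nu^2=\vartheta\tau$. Then
\[
\frac{w\xi^2}{4\tau+2h\xi}\ge\sqrt w\,\nu\xi-\frac{\nu^2}4(4\tau+2h\xi)=\frac{\vartheta\tau\xi}2-\nu^2\tau .
\]
With $s=\sqrt{1-\tau}$, \eqref{eq:claim} gives $\nu^2\le\vartheta^2(1-s)^2\le2M(1-s)^2$. Consequently $R\ge2ME(\tau)$, where $E(\tau)=\artanh\tau-\tau-\tau(1-s)^2$. We have $E(0)=0$ and
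\[
E'(\tau)=\frac{(1-s)^2\,(1-3s^2+s^3+2s^4)}{s^2(2-s^2)}>0\qquad(0<\tau<1),
\]
because $1-3s^2+s^3+2s^4\ge1-3s^2+3s^4>0$. This proves \eqref{eq:A}.

\emph{Proof of \eqref{eq:B}.} If $v>0$, then $\Phi(u)\le w\tau v<v$. For $k<1$ this uses $w\tau<(2-b)b<1$.

If $v<0$ and $k\le1$, then $\tilde u\le1$, so $M(c-\log\tilde u)>1$ and \eqref{eq:B} follows from \eqref{eq:A}.

Finally, let $v<0$ and $k>1$. Then $x=c-\log u>2$, and $2x-k(x-2)=k(y+\tilde y)$ is positive. Hence
\[
\Phi(y)=\frac{x^2}{2x-k(x-2)}\ge\frac x2>1-\frac12\log u>2(1-u),
\]
where the last step uses $\log(4u)\le4u-1$. Since $\Phi(u)<1-u$, we obtain \eqref{eq:B}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Clearly (i) implies (ii).

\emph{(ii) implies (iii).} Let the common delay $\Delta$ tend to infinity. Then $\chi(\zeta/\Delta)$ converges locally uniformly to $\sum_ip_i\prod_{j\ne i}(1+k_je^{-\zeta})$. This limit is not identically zero, and by \eqref{eq:secular} it vanishes at $\zeta=\log\Lambda(k)+\ii\pi$. If $\Lambda(k)>1$, Hurwitz's theorem gives a zero of $\chi$ with positive real part for all large $\Delta$.

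\emph{(iii) implies (iv).} Condition (iii) says that $\sum_ip_i(1-k_i)\xi_i^2\ge0$ whenever $\sum_ip_i\xi_i=0$. Suppose $k_1>1$. A vector supported on $\{1,2\}$ shows that $k_2<1$. Let $S=\sum_{j\ge2}p_j/(1-k_j)$, and take $\xi_1=-S/p_1$ and $\xi_j=1/(1-k_j)$ for $j\ge2$. We get $S-(k_1-1)S^2/p_1\ge0$, which is (iv).

\emph{(iv) implies (i).} By Theorem~\ref{thm:main} we may assume $k_1>1$. Let $\Phi_i$ and $I_i$ be given by Lemma~\ref{lem:phi} for the gain $k_i$. Then $I_j=(0,\infty)$ for $j\ge2$, and $I_1=(0,k_1/(k_1-1))$. Since $1-p_1<S\le p_1/(k_1-1)$, we have $u_1\le1/p_1<k_1/(k_1-1)$. Along a solution each $u_i$ is bounded, and bounded away from zero. So after a finite time $u_i$ and $y_i$ stay in a compact subset of $I_i$.

Write $\hat y_i=y_i(t-\Delta_i)$ and
\[
H=\sum_ip_i\big[\Phi_i(\hat y_i)-\Phi_i(u_i)\big].
\]
This is a continuous function of $\hat y$. We show that $H>0$ unless $\hat y=(1,\dots,1)$. By \eqref{eq:y}, the number $c$ in the lemma equals $-\log Z$ for every queue. If $c>2$, we average \eqref{eq:B} and use $\sum_ip_i(u_i-1)=0$.

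If $c\le2$, then $\Theta(s)=\frac12(s^2-1)(\log s-c)$ is convex on $(0,\infty)$, because
\[
\Theta''(s)=\log s+\frac1{2s^2}+\frac32-c\ge2-c .
\]
For $j\ge2$ put $\pi_j=(k_1-1)p_j/((1-k_j)p_1)$. Condition (iv) says that $\sum_j\pi_j\le1$. The identity $\sum_ip_iu_i=1$ becomes $\tilde u_1-1=\sum_j\pi_j(\tilde u_j-1)$. Since $\Theta(1)=0$, Jensen's inequality gives $\Theta(\tilde u_1)\le\sum_j\pi_j\Theta(\tilde u_j)$. The right side of \eqref{eq:A} for queue $i$ is $\Theta(\tilde u_i)/(k_i-1)$. Averaging \eqref{eq:A} therefore yields
\[
-H<\frac{p_1}{k_1-1}\Big[\Theta(\tilde u_1)-\sum_{j\ge2}\pi_j\Theta(\tilde u_j)\Big]\le0 .
\]

Now define
\[
V(t)=\sum_ip_i\Big[\frac{\Phi_i(y_i(t))}{\mu_i}+\int_{t-\Delta_i}^t\Phi_i(y_i(s))\,ds\Big].
\]
Convexity gives $\Phi_i'(y_i)(u_i-y_i)\le\Phi_i(u_i)-\Phi_i(y_i)$, so $\dot V\le-H$. Thus $H$ is integrable and uniformly continuous for large $t$. It tends to zero, and so $y(t)\to(1,\dots,1)$. For initial functions near the equilibrium, $V$ is defined and nonincreasing from time $0$, which gives Lyapunov stability.
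\end{proof}

For two queues the criterion reads
\[
p_2\,\theta_1q_1^*+p_1\,\theta_2q_2^*\le1,
\]
with no restriction on the size of the asymmetry. For example, a system with $p=(0.9,0.1)$ and $k=(5,0.5)$ has $\Lambda=0.95$. No choice of constant delays produces a lasting oscillation, although its first queue has a finite critical delay.

\section{Oscillations Below the Hopf Bifurcation}\label{sec:sub}

Theorem~\ref{thm:all} says that local and global stability agree when they are required for all delays. One might hope that they also agree at each fixed delay, at least near symmetry. For four or more queues they do not.

\begin{theorem}\label{thm:sub}
Let $N\ge4$, $\lambda,\mu,\theta>0$ with $\lambda\theta>N\mu$, and $\alpha\in\mathbb R$. There are parameters $(\lambda_i,\mu_i,\theta_i,\alpha_i)$ arbitrarily close to $(\lambda,\mu,\theta,\alpha)$, and a number $\Delta_H>0$, for which \eqref{eq:model} with a common delay $\Delta$ has both of the following properties.
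\begin{enumerate}
\item[(a)] The equilibrium is locally exponentially stable for all $0\le\Delta<\Delta_H$.
\item[(b)] There is a nonconstant periodic solution for every $\Delta<\Delta_H$ sufficiently close to $\Delta_H$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $a=\lambda\theta/N$ and $k=a/\mu>1$. Let $\Delta_0$ and $\omega_0$ be given by \eqref{eq:crit}, and let $F$ be the common value of the $F_i$ in the symmetric model. For small $\epsilon>0$ take
\[
\mu_i=\mu+\epsilon\hat\mu_i,\quad a_i=a+\epsilon\hat a_i,\quad \theta_i=\theta,\quad \lambda_i=\frac{Na_i}\theta,\quad \alpha_i=\alpha+\frac{a_i}{\mu_i}-k .
\]
Then $p_i=1/N$ and $k_i=a_i/\mu_i$.

\emph{Step 1: splitting the critical root.} For $\Delta$ near $\Delta_0$, let $z_0(\Delta)$ be the zero of $F$ near $\ii\omega_0$. At $\Delta_0$ we have
\[
J:=F'(\ii\omega_0)=\Delta_0+\frac1{\mu+\ii\omega_0},\qquad \re z_0'(\Delta_0)=\frac{\omega_0^2}{a^2|J|^2}>0 .
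\]
The function $\epsilon^{-1}F_i(z_0(\Delta)+\epsilon\zeta)$ is analytic in $(\zeta,\Delta,\epsilon)$. At $(\Delta,\epsilon)=(\Delta_0,0)$ it equals $J(\zeta-\zeta_i)$, where
\[
J\zeta_i=\frac{\hat a_i}a-\frac{\hat\mu_i}{\mu+\ii\omega_0}.
\]
Real choices of $\hat a_i,\hat\mu_i$ give arbitrary complex $\zeta_i$. We take $\zeta_i=-1/A_i$, with nonzero $A_i$ to be chosen in Step 3. By \eqref{eq:chi}, $\epsilon^{1-N}\chi(z_0(\Delta)+\epsilon\zeta)$ then reduces at $(\Delta_0,0)$ to a nonzero multiple of $P'(\zeta)$, where $P(\zeta)=\prod_i(1+A_i\zeta)$. We will arrange that
\begin{equation}\label{eq:P}
P'\text{ has a simple zero at }0,\text{ and its other zeros have negative real part.}
\end{equation}
In particular, $\sum_iA_i=0$ and $\sum_iA_i^2\ne0$.

The zeros of $\chi$ with $\re z\ge0$ are bounded uniformly in $\Delta$ and small $\epsilon$, and $\chi=F^{N-1}$ at $\epsilon=0$. Fix a small $\delta>0$ and then take $\epsilon$ small. There are no such zeros for $\Delta\le\Delta_0-\delta$. For $|\Delta-\Delta_0|\le\delta$, the only candidates are the $N-1$ zeros near $z_0(\Delta)$ and their conjugates. These $N-1$ zeros have the form $z_0(\Delta)+\epsilon\zeta$ with $\zeta$ near a zero of $P'$.

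By \eqref{eq:P}, the zero $z_*(\Delta)$ with $\zeta$ near $0$ is simple and lies strictly to the right of the others. It satisfies $z_*'=z_0'+O(\epsilon)$. So it crosses the imaginary axis once, with $\re z_*'>0$, at a point $\ii\omega_H$ and a delay $\Delta_H$. This proves (a). As $\epsilon\to0$ we have $(\omega_H,\Delta_H)\to(\omega_0,\Delta_0)$. The numbers $A_i^\epsilon=\epsilon J/F_i(\ii\omega_H)$ sum to zero and converge to $A_i$.

\emph{Step 2: direction of the bifurcation.} Fix a small $\epsilon$. At $\Delta_H$ a simple pair of characteristic roots crosses the imaginary axis transversally, and no other root lies on that axis. The Hopf bifurcation theorem \cite[Chapter X]{DGVW}, applied after rescaling time by $\Delta$, gives a smooth family of periodic solutions with a small amplitude parameter $r$. Their delays and frequencies are $\Delta=\Delta_H+d_2r^2+o(r^2)$ and $\omega=\omega_H+w_2r^2+o(r^2)$.

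Let $v_i=u_i-1$, and let $[f]_n$ denote the coefficient of $e^{\ii n\omega t}$ in $f$. By \eqref{eq:y},
\begin{equation}\label{eq:fourier}
F_i(\ii n\omega)[v_i]_n+\big[\log(1+v_i)-v_i\big]_n=-[\log Z]_n,\qquad \sum_i[v_i]_n=0 .
\end{equation}
After normalizing the amplitude and phase, we therefore have
\[
v_i=2r\re\big(A_i^\epsilon e^{\ii\omega t}\big)+r^2\big(C_i+2\re(B_ie^{2\ii\omega t})\big)+O(r^3).
\]
The equations for $n=2$ and $n=0$ say that $F_i(2\ii\omega_H)B_i-\frac12(A_i^\epsilon)^2$ and $(1+k_i)C_i-|A_i^\epsilon|^2$ do not depend on $i$, and that $\sum_iB_i=\sum_iC_i=0$. Hence, as $\epsilon\to0$,
\[
B_i\to b_2\Big(A_i^2-\frac1N\sum_jA_j^2\Big),\qquad C_i\to b_0\Big(|A_i|^2-\frac1N\sum_j|A_j|^2\Big),
\]
where $b_0=1/(1+k)$ and $b_2=1/(2F(2\ii\omega_0))$. The number
\[
F(2\ii\omega_0)-1=\frac{(\mu+\ii\omega_0)^2}{a(\mu+2\ii\omega_0)}
\]
has positive real part. Thus $|b_2|<1/2$. Since also $b_0<1/2$, the constant $K=(1-b_0-b_2)/J$ is nonzero.

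Multiply \eqref{eq:fourier} for $n=1$ by $A_i^\epsilon$ and sum over $i$. The right side drops out. So does the contribution of $F_i$ evaluated at $(\ii\omega_H,\Delta_H)$, because there $A_i^\epsilon F_i$ does not depend on $i$. The terms of order $r^3$ give
\[
\sum_i(A_i^\epsilon)^2\big(\ii w_2\,\partial_zF_i+d_2\,\partial_\Delta F_i\big)+\mathcal N=0,\qquad
\mathcal N=\sum_iA_i^\epsilon\big(|A_i^\epsilon|^2A_i^\epsilon-\overline{A_i^\epsilon}B_i-A_i^\epsilon C_i\big).
\]
Differentiating $\sum_i1/F_i(z_*(\Delta))=0$ gives $\sum_i(A_i^\epsilon)^2(z_*'\partial_zF_i+\partial_\Delta F_i)=0$. Therefore
\[
\ii w_2-z_*'(\Delta_H)\,d_2=\Gamma_\epsilon:=-\frac{\mathcal N}{\sum_i(A_i^\epsilon)^2\partial_zF_i}.
\]
If $\re\Gamma_\epsilon>0$, then $d_2<0$ and (b) follows. As $\epsilon\to0$, $\Gamma_\epsilon$ converges to
\begin{equation}\label{eq:Gamma}
\Gamma_0=-K\,\frac{\sum_i|A_i|^2A_i^2}{\sum_iA_i^2}-\frac{b_0+b_2}{NJ}\sum_i|A_i|^2 .
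\end{equation}
It remains to choose the $A_i$ so that \eqref{eq:P} holds and $\re\Gamma_0>0$.

\emph{Step 3: choosing the asymmetry.} Let $m=N-2\ge2$, let $\sigma\ne0$ be a small complex number, and put $\Pi=(m^2+m-\sigma)/2$. For real $\phi$ take
\[
(A_1,\dots,A_N)=e^{\ii\phi}(1,\dots,1,x_+,x_-),
\]
where $x_\pm$ are the roots of $x^2+mx+\Pi$. Then $\sum_iA_i^2=e^{2\ii\phi}\sigma$. With $s=e^{\ii\phi}\zeta$,
\[
P=(1+s)^m(1-ms+\Pi s^2),\qquad \frac{dP}{ds}=(1+s)^{m-1}\,s\,(N\Pi s-\sigma).
\]
So the zeros of $P'$ are $0$, $-e^{-\ii\phi}$ and $e^{-\ii\phi}\sigma/(N\Pi)$.

As $\sigma\to0$, the roots $x_\pm$ tend to complex conjugates with $|x_\pm|^2=\Pi_0=(m^2+m)/2\ge3$ and $x_+^2+x_-^2=-m$. Thus \eqref{eq:Gamma} gives
\[
\Gamma_0=\frac{m(\Pi_0-1)K+o(1)}\sigma .
\]
Choose a nonreal ray on which $\re(K/\sigma)>0$. Because the ray is nonreal, there is a $\phi\in(-\pi/2,\pi/2)$ with $\re(e^{-\ii\phi}\sigma)<0$ on it. For small $\sigma$ on this ray, \eqref{eq:P} holds and $\re\Gamma_0>0$. Fixing such a $\sigma$ and then taking $\epsilon$ small completes the proof.
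\end{proof}

Step 1 shows that, to first order, the critical roots of the system are the critical points of the polynomial whose zeros are the roots of the individual queues. For $N=2$ the critical point is the midpoint. This agrees with the observation in \cite{DPR} that the perturbed critical delay is the symmetric one at averaged parameters.

Formula \eqref{eq:Gamma} can also be checked against that paper. For $N=2$ and $A=(1,-1)$ it gives $\Gamma_0=-1/J$, so the bifurcation is supercritical. With $\lambda=10$ and $\mu=\theta=1$, the amplitude of $q_1-q_2$ is $4r\approx6.18\sqrt{\Delta-\Delta_0}$, which is the value of their Lindstedt formula.

\section{Conclusion and Future Research}\label{sec:end}

A manager can certify that an MNL system of any size recovers from every initial state by checking one inequality per queue. For identical queues, the certified delay is within a factor of five of the delay that causes instability. We have also identified all systems that no constant delays can destabilize, and we have shown that for $N\ge4$ a linear analysis can miss oscillations, even arbitrarily near symmetry.

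We have not determined the exact global threshold when it is finite, and the constant $1/5$ is not optimized. We conjecture that $\Delta<\min_i\Delta_i^*$ suffices for global stability when the delay $\Delta$ is common to all queues. A formal limiting case, with one queue of vanishing share and service rate, is Wright's conjecture, proved in \cite{vdBJ}. A second problem is to close the gap between $\Delta^*_{(1)}$ and $\Delta^*_{(2)}$ in the bounds on $\Delta_{\rm safe}$ when one queue is far more sensitive than the rest and $\Lambda(k)>1$.

\begin{thebibliography}{99}
\small
\bibitem{AP} K. Abe and T. Phung-Duc. Load balancing in parallel infinite-server queues with action delay via phase representation. arXiv:2607.27976, 2026.
\bibitem{vdBJ} J. B. van den Berg and J. Jaquette. A proof of Wright's conjecture. \emph{J. Differential Equations} 264, 2018.
\bibitem{Cull} P. Cull. Population models: stability in one dimension. \emph{Bull. Math. Biol.} 69, 2007.
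\bibitem{DGVW} O. Diekmann, S. A. van Gils, S. M. Verduyn Lunel and H.-O. Walther. \emph{Delay Equations}. Springer, 1995.
\bibitem{DP} P. Doldo and J. Pender. Queues with delayed information: analyzing the impact of the choice model function. arXiv:2205.00070, 2022.
\bibitem{DPR} P. Doldo, J. Pender and R. Rand. Breaking the symmetry in queues with delayed information. arXiv:2004.06640, 2020.
\bibitem{HVL} J. K. Hale and S. M. Verduyn Lunel. \emph{Introduction to Functional Differential Equations}. Springer, 1993.
\bibitem{Hayes} N. D. Hayes. Roots of the transcendental equation associated with a certain difference-differential equation. \emph{J. London Math. Soc.} 25, 1950.
\bibitem{Lip} D. Lipshutz. Open problem: load balancing using delayed information. \emph{Stochastic Systems} 9(3), 2019.
\bibitem{Liz} E. Liz, M. Pinto, V. Tkachenko and S. Trofimchuk. A global stability criterion for a family of delayed population models. \emph{Quart. Appl. Math.} 63(1), 2005.
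\bibitem{Mas} L. Massouli\'e. Stability of distributed congestion control with heterogeneous feedback delays. \emph{IEEE Trans. Automat. Control} 47, 2002.
\bibitem{Mitz} M. Mitzenmacher. How useful is old information? \emph{IEEE Trans. Parallel Distrib. Syst.} 11(1), 2000.
\bibitem{N19} S. Novitzky, J. Pender, R. H. Rand and E. Wesson. Nonlinear dynamics in queueing theory: determining the size of oscillations in queues with delay. \emph{SIAM J. Appl. Dyn. Syst.} 18(1), 2019.
\bibitem{N20} S. Novitzky, J. Pender, R. H. Rand and E. Wesson. Limiting the oscillations in queues with delayed information through a novel type of delay announcement. \emph{Queueing Systems} 95, 2020.
\bibitem{PRW17} J. Pender, R. H. Rand and E. Wesson. Queues with choice via delay differential equations. \emph{Int. J. Bifurcation and Chaos} 27(4), 2017.
\bibitem{PRW20} J. Pender, R. Rand and E. Wesson. A stochastic analysis of queues with customer choice and delayed information. \emph{Math. Oper. Res.} 45(3), 2020.
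\bibitem{WA} J. T. Wen and M. Arcak. A unifying passivity framework for network flow control. \emph{IEEE Trans. Automat. Control} 49, 2004.
\bibitem{Willems} J. C. Willems. Dissipative dynamical systems, Part I: general theory. \emph{Arch. Rational Mech. Anal.} 45, 1972.
\bibitem{Wright} E. M. Wright. A non-linear difference-differential equation. \emph{J. Reine Angew. Math.} 194, 1955.
\end{thebibliography}

\end{document}
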